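# Convergence Limits for Generalized Gaussian Mixture Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Gaussian Mixture Process (GGMP) predicts a conditional density by regressing each component mean on the input. We ask how fast this can converge under ideal conditions. The target is a scalar $K$-component Gaussian mixture with constant weights, a common variance and means that never meet. Its density has $r$ bounded derivatives in a $d$-dimensional input, and the local fits at the $N$ training inputs are exact. Interpolating the densities themselves gives uniform total variation error $O(N^{-r/d})$.

We study predictors that use the true weights and are linear in each component's data, as the GGMP is for fixed hyperparameters. Suppose two different sets of components have the same total weight, as happens with equal weights. Then the optimal worst-case error is of exact order $N^{-2/d}$ for every $r\ge2^K$. For all other weights the optimal exponent grows linearly in $r$, but is at most $(r/(2K+1)+O(\sqrt r))/d$. This last bound persists when an oracle chooses the weights, the added variances and one of polynomially many kernels. So does saturation at a fixed power of $N$ for equal weights.

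## 1 Introduction

Gaussian process (GP) regression converges quickly when the regression function is smooth. The GGMP of Tekriwal, Risser, Luo and Noack (2026) carries GP regression over to multimodal conditional densities. It fits a mixture at each training input, aligns the components, and trains one GP on each resulting *track* of component means. Its authors prove universal approximation with continuous tracks, and they identify non-crossing tracks as the case suited to separate training. They give no convergence rate.

In this paper we determine limits on any such rate. The difficulty is that a smooth density need not have smooth tracks. The density $\frac12\mathcal N(u,\sigma^2)+\frac12\mathcal N(-u,\sigma^2)$ depends only on $u^2$. For $u=(|x|^2+h^2)^{1/2}$ it is smooth in $x$, uniformly in $h$, although its tracks have curvature $1/h$.

The size of this effect depends on the arithmetic of the weights. We say that $w$ has *distinct subset sums* if the $2^K$ numbers $\sum_{k\in S}w_k$ are all different. For the idealized setting of Section 3.1, our contributions are as follows.

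- **An exact rate.** If a subset sum is repeated, the best linear predictor of the tracks has worst-case error of order $N^{-2/d}$ for all $r\ge2^K$. Further smoothness brings no gain. The upper bound rests on a version of Bronshtein's theorem for mixtures with arbitrary weights bounded away from zero.

- **A loss proportional to $K$ for all other weights.** Distinct subset sums remove the saturation. For large $r$, however, the exponent $r/d$ is still divided by at least $2K+1$. This factor is exact for $K=2$.

- **Lower bounds that survive tuning.** The factor $2K+1$, and saturation for equal weights, hold for all predictors whose tracks lie in a union of polynomially many $N$-dimensional spaces. Their weights and added variances may be arbitrary.

## 2 Related Work

### 2.1 Mixture approximation and mixture regression

Norets (2010) bounds the approximation error of smooth mixtures of regressions. Ma, Wu and Yang (2024) determine how many components are needed to approximate a Gaussian location mixture. In these works $K$ grows, whereas here $K$ is fixed and correct. Nonparametric mixture regression usually assumes smooth component means (Huang, Li and Wang, 2013), whereas we assume smoothness only of the density. Our comparisons of mixing measures use interpolating test polynomials in the manner of Wu and Yang (2020). We know of no earlier lower bound for track regression under this assumption.

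### 2.2 Smoothness of roots and powers

Bronshtein (1979) proved that the ordered roots of a real-rooted monic polynomial with sufficiently smooth coefficients are locally Lipschitz; see also Parusiński and Rainer (2015). This gives Proposition 1 for equal weights. With general weights the polynomial whose roots are the means need not have smooth coefficients. We instead iterate Glaeser's (1963) positivity argument across scales.

Joris (1982) proved that $u$ is smooth whenever $u^2$ and $u^3$ are. The MathOverflow contributor fedja gave a finite-order version by holomorphic approximation. That method was developed by Thilliez (2020) and by Nenning, Rainer and Schindl (2021). Appendix B.4 adapts their $\bar\partial$ argument to weighted power sums.

### 2.3 Polynomials with a small difference

Davenport (1965) bounded the degree of $A^3-B^2$ from below. Zannier (1995) constructed extremal pairs with prescribed root multiplicities; see also Pakovich and Zvonkin (2014). Our hard targets combine such a pair with a Pell equation, a device used in work on Hall's conjecture by Danilov (1982) and Dujella (2011).

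## 3 Approach

### 3.1 Targets and track predictors

Fix $K\ge2$, positive weights $w_1,\dots,w_K$ summing to one, $\sigma>0$, and integers $d,r\ge1$. Write $\phi_v$ for the centered Gaussian density of variance $v$, and put $\phi=\phi_{\sigma^2}$. The class $\mathcal F_r(w)$ consists of the conditional densities

$$p(y\mid x)=\sum_{k=1}^K w_k\,\phi(y-\mu_k(x)),\qquad x\in\Omega=(-1,2)^d,$$

with two properties. The tracks $\mu_k:\Omega\to[-1,1]$ are continuous and never meet. The map $x\mapsto p(\cdot\mid x)\in L^1(\mathbb R)$ is $C^r$, with

$$\|\partial_x^\alpha p(\cdot\mid x)\|_{L^1}\le1,\qquad 1\le|\alpha|\le r. \tag{1}$$

We measure a prediction $q$ by

$$\operatorname{err}(p,q)=\sup_{x\in[0,1]^d}D_{\rm TV}\big(p(\cdot\mid x),q(\cdot\mid x)\big).$$

Local fits are assumed exact. Sorting then recovers the values of each track at the training inputs $x_1,\dots,x_N\in[0,1]^d$. A *linear track predictor* has the form

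$$q(y\mid x)=\sum_k w_k\,\phi_{\sigma^2+v_k(x)}(y-\hat\mu_k(x)),\qquad \hat\mu_k(x)=b_k(x)+\sum_{n=1}^N\lambda_{kn}(x)\mu_k(x_n). \tag{2}$$

Here $b_k$ and $\lambda_{kn}$ are continuous, $v_k\ge0$, and none of them depends on the target. The GGMP with the true weights has this form for any fixed continuous kernels, continuous prior means and noise levels, with $v_k$ the posterior variance.

Let $R_N$ be the infimum of $\sup_{p\in\mathcal F_r(w)}\operatorname{err}(p,q)$ over all designs and all predictors (2). For comparison, piecewise polynomial interpolation of the densities $p(\cdot\mid x_n)$ on a grid has error $O(N^{-r/d})$. Taking the positive part and renormalizing preserves this order.

Throughout, $N$ is sufficiently large. Implied constants may depend on the fixed parameters, but not on $N$, the design or the target.

### 3.2 Repeated subset sums

Enough smoothness of the density always gives one derivative of the tracks, even when the weights vary.

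**Proposition 1 (Lipschitz tracks).** *Let $p(y\mid x)=\sum_kw_k(x)\phi(y-\mu_k(x))$ satisfy (1) with $r\ge2^K$. Suppose that $w_k(x)\ge w_{\min}>0$ and that the tracks $\mu_k:\Omega\to[-1,1]$ are continuous and never meet. Then each track is Lipschitz on $[0,1]^d$, with a constant depending only on $K,d,r,\sigma$ and $w_{\min}$.*

The constant does not depend on how closely the tracks approach one another. The proof is in Appendix B.1. The proposition yields a second-order rate, which is optimal whenever a subset sum is repeated.

**Theorem 2 (Saturation).** *For every $w$ and every $r\ge2^K$, we have $R_N\lesssim N^{-2/d}$. If two different subsets of the weights have the same sum, then $R_N\gtrsim N^{-2/d}$ for every $r$.*

The lower bound, proved in Appendix B.2, places a rounded cone in a hole of the design. Every linear prediction is a polyharmonic function of the cone's apex, so it cannot follow the cone near its tip.

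### 3.3 Distinct subset sums

**Theorem 3 (Linear growth of the exponent).** *Suppose that $w$ has distinct subset sums. Put $\alpha=1/5$ if $K=2$, and $\alpha=1/((2K-1)K!)$ if $K\ge3$. For every $s<\alpha r$,*

$$N^{-\frac1d\left(\frac r{2K+1}+C\sqrt r\right)}\ \lesssim\ R_N\ \lesssim\ N^{-s/d},$$

*where $C$ depends only on $K$ and $d$.*

Together with Theorem 2, this shows that the optimal exponent is unbounded in $r$ exactly when the subset sums are distinct. The upper bound is proved in Appendix B.4. The lower bound is a special case of the next theorem.

### 3.4 Optimized hyperparameters and weights

For given hyperparameters, a GP posterior mean lies in a space of dimension at most $N+1$. Choosing hyperparameters from a finite set gives a union of such spaces.

**Theorem 4 (Oracle lower bound).** *Fix $\kappa\ge0$. Let $\mathcal E$ be a union of at most $N^\kappa$ linear subspaces of $C([0,1]^d)$, each of dimension at most $N$. Consider all predictions*

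$$q(y\mid x)=\sum_{k=1}^K\hat w_k(x)\,\phi_{\sigma^2+v_k(x)}(y-\hat\mu_k(x))$$

*with $\hat\mu_k\in\mathcal E$, arbitrary probability vectors $\hat w(x)$, and arbitrary $v_k(x)\ge0$.*

*(i) If $w$ has distinct subset sums, there is $p\in\mathcal F_r(w)$ such that every such $q$ satisfies*

$$\operatorname{err}(p,q)\gtrsim N^{-\frac1d\left(\frac r{2K+1}+C\sqrt r\right)},\qquad C=C(K,d).$$

*(ii) If $w_k=1/K$ for all $k$, then for every $r$ there is $p\in\mathcal F_r(w)$ such that every such $q$ satisfies $\operatorname{err}(p,q)\gtrsim N^{-(8K+4)}$.*

The prediction may be chosen with full knowledge of $p$. The theorem therefore covers any rule that selects $O(\log N)$ bits of hyperparameters. It also covers joint optimization of the kernel coefficients and weights.

The proof is in Appendix B.3. For (i), the Borsuk–Ulam theorem gives an arrangement of the means whose odd moments vanish below order $2K-1$. The density then depends on the scale $u$ of the arrangement only through $u^2$ and $u^{2K-1}$. We make both powers smooth while keeping a localized defect in $u$.

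## 4 Discussion and Conclusion

### 4.1 Interpreting the bounds

The hard targets involve no misspecification, sampling noise or label switching. Their tracks merely come close to one another. The loss is caused by regressing on the component means, since the same data determine the density to order $N^{-r/d}$.

The weights in these results belong to the target. The theorems do not recommend fitting unequal weights to an equal-weight target. Nor do they contradict the universality result of Tekriwal et al., in which $K$ grows and the variance shrinks.

### 4.2 Limitations and future directions

For $K\ge3$ and distinct subset sums, we have not determined the exact loss factor. We place it between $2K+1$ and $(2K-1)K!$. We do not claim that the threshold $2^K$ in Proposition 1 or the exponent in Theorem 4(ii) is optimal.

The upper bounds use plain interpolation, with $v_k=0$. We do not claim that the GGMP's default noise level attains them. Unequal component variances, more than $K$ fitted components, and hyperparameters of unbounded precision are outside our results.

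### 4.3 Summary

For sufficiently smooth targets with constant weights and a common variance, linear regression of the tracks saturates at $N^{-2/d}$ exactly when a subset sum is repeated. For all other weights, it retains asymptotically at most a fraction $1/(2K+1)$ of the exponent attained by interpolating densities.

## A Test Functions: Background

Write $\nu(f)=\int f\,d\nu$. The mixing measure of a target is $\nu_x=\sum_kw_k\delta_{\mu_k(x)}$. That of a prediction is the corresponding mixture of the laws $\mathcal N(\hat\mu_k,v_k)$.

**Band-limited tests.** Let $f(t)=\int e^{i\omega t}m(d\omega)$, with $m$ supported in a fixed bounded interval. Then $f=F*\phi$ for some $F$ with $\|F\|_\infty\lesssim\|m\|$. Hence

$$|\nu(f)-\nu'(f)|\lesssim\|m\|\,D_{\rm TV}(\nu*\phi,\nu'*\phi). \tag{3}$$

By (1), the derivatives of $x\mapsto\nu_x(f)$ of orders $1,\dots,r$ are also $O(\|m\|)$.

**Tests with prescribed zeros.** Let $Z_0\subset[-1,1]$ consist of at most $K$ points at mutual distances at least $\tau$, where $0<\tau\le1$. Put $Z=Z_0+2\pi\mathbb Z$ and $f_{Z_0}(t)=\prod_{z\in Z_0}\sin^2\frac{t-z}2$. Then

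$$f_{Z_0}(t)\gtrsim\tau^{2K-2}\operatorname{dist}(t,Z)^2,\qquad \mathbb E f_{Z_0}(Y)\gtrsim\tau^{2K}\min(v,1)\quad\text{for }Y\sim\mathcal N(t,v). \tag{4}$$

For the second bound, unimodality gives $\Pr(\operatorname{dist}(Y,Z)<\rho)\lesssim\rho/\sqrt v+\rho/\tau$. Take $\rho$ to be a small multiple of $\min(\sqrt v,\tau)$.

**Polynomial norms.** On polynomials of bounded degree, all norms are equivalent and $\|PQ\|\asymp\|P\|\|Q\|$.

## B Proofs and Theoretical Results

### B.1 Proof of Proposition 1

Fix $x_0\in[0,1]^d$ and a unit vector $e$. Write $\nu_s$ for the mixing measure at $x_0+se$, where $|s|\le1/2$.

**Step 1 (Ordering the scales).** Enumerate the atoms of $\nu_0$ so that $z_{l+1}$ is farthest from $Z_l=\{z_1,\dots,z_l\}$. Call this distance $\varepsilon_l$, and put $\varepsilon_0=2$ and $\varepsilon_K=0$. We prove by induction on $l$ that every atom $t$ of $\nu_s$ satisfies

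$$\operatorname{dist}(t,Z_l)\lesssim\varepsilon_l+|s|. \tag{5}$$

Put $\varepsilon=\varepsilon_{l-1}$. The points of $Z_l$ are $\varepsilon$-separated. If $|s|>\varepsilon/4$, then (5) follows from the previous case, or is trivial when $l=1$. If $|s|\le\varepsilon/4$, the same reasoning places all atoms of $\nu_s$ in

$$U=\{t\in[-1,1]:\operatorname{dist}(t,Z_l)\le C\varepsilon\}.$$

**Step 2 (A test function for squared distance).** For $z\in Z_l$, list the other points of $Z_l$ as $y_1,\dots,y_{l-1}$, in increasing order of $d_j=|y_j-z|$. With $S(t)=\sin(t/2)$, define

$$\psi_z(t)=S(t-z)\prod_{j=1}^{l-1}\left(\frac{S(t-y_j)}{S(z-y_j)}\right)^{2^{j-1}}.$$

Let $t\in U$. If its nearest point in $Z_l$ is $z$, then $|\psi_z(t)|\asymp|t-z|$. If its nearest point is $y_m$, the factors with $j>m$ are bounded, and

$$|\psi_z(t)|\lesssim d_m\left(\frac{d_m}{\varepsilon}\right)^{2^{m-1}-1}\left(\frac{|t-y_m|}{d_m}\right)^{2^{m-1}}\lesssim|t-y_m|.$$

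Thus $f=\sum_{z\in Z_l}\psi_z^2$ is comparable to $\operatorname{dist}(\cdot,Z_l)^2$ on $U$. It is a nonnegative trigonometric polynomial of bounded degree, with coefficients $O(\varepsilon^{2-2^l})=O(\varepsilon^{2-r})$.

**Step 3 (Positivity).** On $|s|\le\varepsilon/4$, the function $g(s)=\nu_s(f)$ satisfies $0\le g\lesssim\varepsilon^2$ and $|g^{(r)}|\lesssim\varepsilon^{2-r}$. The interpolation inequality for derivatives on this interval gives $|g''|\lesssim1$. Therefore

$$g(s)\le g(s)+g(-s)\le2g(0)+Cs^2\lesssim\varepsilon_l^2+s^2.$$

Each atom has mass at least $w_{\min}$, so (5) follows.

Now take $l=K$. For small $s$, the atom of $\nu_0$ nearest to $\mu_k(x_0+se)$ is $\mu_k(x_0)$. Hence $|\mu_k(x_0+se)-\mu_k(x_0)|\le C|s|$ for small $s$, with $C$ independent of $x_0$ and $e$. Applying this along segments proves the proposition. ∎

### B.2 Proof of Theorem 2

**Step 1 (Upper bound).** Use multilinear interpolation on a grid of mesh $h\asymp N^{-1/d}$, with coefficients $\lambda_n(x)\ge0$ and with $v_k=0$. By Proposition 1, $|\mu_k(x_n)-\hat\mu_k(x)|\lesssim h$ whenever $\lambda_n(x)>0$. In a Taylor expansion about $\hat\mu_k(x)$ the linear terms cancel, so

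$$\Big\|\phi(\cdot-\hat\mu_k(x))-\sum_n\lambda_n(x)\phi(\cdot-\mu_k(x_n))\Big\|_{L^1}\lesssim h^2.$$

Summing with weights $w_k$ shows that $q(\cdot\mid x)$ is within $O(h^2)$ of $\sum_n\lambda_n(x)p(\cdot\mid x_n)$. By (1), the latter is within $O(h^2)$ of $p(\cdot\mid x)$.

**Step 2 (A family of cones).** Fix a design and a predictor (2) with worst-case error $\delta$. Let $h=c_0N^{-1/d}$ with $c_0$ small. Some $x_*\in[0,1]^d$ is at distance at least $2h$ from the design. Choose an odd integer $D>d$. For $Y$ in the closed unit ball of $\mathbb R^D$, put

$$u_Y(x)=|(x-x_*,0)-hY|.$$

There are disjoint nonempty sets $S,T$ of components with equal total weight. Set $\mu_k=cu_Y$ on $S$ and $\mu_k=-cu_Y$ on $T$. Let the remaining tracks be distinct constants in $[1/2,1]$.

The density is an entire $L^1$-valued function of the quadratic polynomial $c^2u_Y^2$. For a small constant $c$, it therefore satisfies (1) with bound $1/2$. If $Y_D\ne0$, then $u_Y$ is smooth and bounded away from zero. Adding sufficiently small distinct constants to the tracks then gives a member of $\mathcal F_r(w)$. By continuity, the error at $x_*$ is at most $\delta$ for the unperturbed target, for every $Y$.

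**Step 3 (Matching second moments).** Suppose that $\delta\le\eta h^2$ with $\eta\le1$. Let $Z_0$ consist of $0$ and the constant tracks, and put $f=f_{Z_0}$. Then

$$\nu_{x_*}(f)=c'h^2|Y|^2+O(h^3),\qquad c'>0.$$

Write $t_k(Y)=\hat\mu_k(x_*)$ and $v_k=v_k(x_*)$. By (3) and (4), $v_k\lesssim h^2$, and $t_k(Y)$ is within $O(h)$ of a zero $z_k$ of $f$. By continuity, this zero does not depend on $Y$. The functions $F_k(Y)=(t_k(Y)-z_k)/h$ are thus bounded. Taylor expansion in (3) gives

$$\sum_k w_k\frac{f''(z_k)}2\Big(F_k(Y)^2+\frac{v_k}{h^2}\Big)=c'|Y|^2+O(\eta+h), \tag{6}$$

where every $f''(z_k)\asymp1$.

**Step 4 (Interior regularity).** Since $D$ is odd, $\Delta^{(D+1)/2}|X|=0$ on $\mathbb R^D\setminus\{0\}$. Each $F_k$ is a constant plus a linear combination of the functions $Y\mapsto u_Y(x_n)$, whose singularities lie outside the unit ball. So $F_k$ is polyharmonic in that ball.

The interior estimate for polyharmonic functions bounds the second derivatives of $F_k$ on the half ball by $C\sup|F_k|\lesssim1$. This holds however large the coefficients $\lambda_{kn}$ are. Moreover $F_k$ is even in $Y_D$, so

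$$F_k(ye_D)=F_k(0)+O(y^2),\qquad |y|\le1/2.$$

At $Y=0$, equation (6) gives $F_k(0)^2+v_k/h^2\lesssim\eta+h$. At $Y=ye_D$, it then gives $y^2\lesssim y^4+\eta+h$. Fixing $y$ small forces $\eta+h\gtrsim1$. Hence $\delta\gtrsim h^2$. ∎

### B.3 Proof of Theorem 4

**Step 1 (From densities to means).** Let $t_1,\dots,t_K\in[-1,1]$ be $\tau$-separated, with $\tau\le1$. Suppose that $\sum w_k\phi(\cdot-t_k)$ and $\sum\hat w_k\phi_{\sigma^2+v_k}(\cdot-\hat t_k)$ are at total variation distance $\delta\le c\tau^{4K}$, with $c$ small. We claim that, after relabeling,

$$|\hat t_k-t_k|\le\min\{\tau/4,\ C\delta\tau^{-4K}\}. \tag{7}$$

By (3) and (4), $\sum\hat w_k\min(v_k,1)\lesssim\delta\tau^{-2K}$. Replacing every $v_k$ by zero therefore leaves a distance $\delta'\lesssim\delta\tau^{-2K}$.

For a polynomial $Q$ of degree at most $2K$, inequality (3) applies to $Q(t)(\sin t/t)^{2K+2}$, with $\|m\|\lesssim\|Q\|$. First take

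$$Q(t)=\prod_l\frac{(t-\hat t_l)^2}{1+\hat t_l^2}.$$

This shows that each $t_k$ is within $C(\delta')^{1/(2K)}\le\tau/4$ of some $\hat t_l$. The matching is a bijection, and we relabel accordingly. Next take $Q(t)=(t-\hat t_k)\prod_{l\ne k}(t-\hat t_l)(t-t_l)$. This gives $\tau^{2K-2}|\hat t_k-t_k|\lesssim\delta'$, which proves (7).

**Step 2 (An arrangement of the means).** Put $n=2K-1$. In case (i), the Borsuk–Ulam theorem gives a unit vector $a\in\mathbb R^K$ with

$$\sum_kw_ka_k^j=0,\qquad j=1,3,\dots,2K-3.$$

The signed measure $\sum_kw_k(\delta_{a_k}-\delta_{-a_k})$ is nonzero, since otherwise distinct subset sums would force $a=-a$. It annihilates all polynomials of degree at most $2K-2$, so it has at least $2K$ atoms. The entries of $a$ are therefore distinct.

In case (ii), take distinct entries $a_k$ placed symmetrically about zero.

In both cases, the Taylor series of $\phi$ gives

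$$\sum_kw_k\phi(\cdot-a_ku)=G_0(u^2)+u^nG_1(u^2), \tag{8}$$

with $G_0$ and $G_1$ entire and $L^1$-valued. In case (ii), $G_1=0$.

**Step 3 (A power series with a long gap).** Let $\ell\ge n+1$ and $L=(n+2)(\ell-1)$. We construct $g(t)=\sum g_jt^j$, holomorphic near zero, such that

$$g_0g_{\ell+1}\ne0,\qquad g^2\in\mathcal P_{2\ell},\qquad g^n\in\mathcal P_{n\ell}+O(t^L). \tag{9}$$

Here $\mathcal P_j$ denotes the polynomials of degree at most $j$.

We use the following theorem (Zannier, 1995, Theorem 1; Pakovich and Zvonkin, 2014, Theorems 2.24 and 3.1). *Suppose two partitions of $m$ have $e\le m+1$ parts in total, and these parts have greatest common divisor one. Then there are coprime monic complex polynomials with these root multiplicities whose difference has degree $m+1-e$.*

Apply it to the partitions $(n,n)$ and $(2,\dots,2,1,1)$ of $2n$. After an affine change of variable, we obtain a monic quadratic $A$, coprime to $T^2-1$, and a monic $B$, with $\deg(A^n-(T^2-1)B^2)=n-2$. Hence, at infinity,

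$$A(T)^{n/2}=B(T)\sqrt{T^2-1}+O(T^{-2}). \tag{10}$$

The linear coefficient $A_1$ of $A$ is nonzero. Otherwise $A=T^2-1+b$ with $b\ne0$. Expanding in powers of $T^2-1$, the coefficient of $T^{-2}$ in $A^{n/2}/\sqrt{T^2-1}$ would be $\binom{n/2}{(n+1)/2}b^{(n+1)/2}\ne0$. This contradicts (10).

Now substitute the Chebyshev polynomial $T=T_{\ell-1}(\zeta)$. It satisfies $T^2-1=(\zeta^2-1)V^2$ for a polynomial $V$ with positive leading coefficient. Put $U=\sqrt{\zeta^2-1}\sqrt{A(T)}$. Then $U^2$ is a polynomial of degree $2\ell$, and

$$U^n=(\zeta^2-1)^{(n+1)/2}B(T)V+O(\zeta^{n-2\ell+2}),$$

$$U=(\zeta^2-1)V+\tfrac12A_1\sqrt{\zeta^2-1}+O(\zeta^{2-\ell}).$$

The coefficient of $\zeta^{-1}$ in $U$ is $-A_1/4\ne0$. Thus $g(t)=t^\ell U(1/t)$ satisfies (9).

**Step 4 (A localized defect).** For $\theta\in[0,1]^d$ and small $h>0$, put

$$H=h^{2d},\qquad z=|x-\theta|^{2d}+iH.$$

In case (i), define

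$$\beta=h^{r/L},\qquad v=z^\ell g(\beta H/z),\qquad u_\theta=|v|^2.$$

Then $u_\theta\gtrsim\tau:=H^{2\ell}$.

By (9), $v^2$ is a polynomial in $z$ with bounded coefficients. The same is true of $v^n$, apart from a remainder whose $j$th derivative in $z$ is $O(\beta^L|z|^{-j})$. We have $|\partial_x^\alpha z|\lesssim|z|^{1-|\alpha|/(2d)}$ and $|z|\ge h^{2d}$. The $x$-derivatives of the remainder up to order $r$ are therefore $O(\beta^Lh^{-r})=O(1)$. So $u_\theta^2$ and $u_\theta^n$ are bounded in $C^r(\Omega)$.

To describe $u_\theta$ itself, write $v=P+R$, where $P$ is a polynomial in $z$ and

$$R=\sum_{j\ge1}g_{\ell+j}(\beta H)^{\ell+j}z^{-j}.$$

Since $\bar z=z-2iH$, we can write $\bar P=\sum_{k\le\ell}\pi_kz^k$, with

$$|\pi_k|\lesssim H^{\ell-k},\qquad \pi_0=\bar g_0(-2iH)^\ell(1+O(\beta)).$$

Expand $u_\theta=|P|^2+2\operatorname{Re}(\bar PR)+|R|^2$. The term of $\bar PR$ with indices $j>k$ has size at most $CH^{2\ell}\beta^\ell(C\beta)^j(H/|z|)^{j-k}$. Only $(j,k)=(1,0)$ has order $\beta^{\ell+1}$. Hence, for a constant $c_*\ne0$ and a polynomial $\Pi_\theta(x)$ of degree at most $4d\ell$,

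$$u_\theta=\Pi_\theta+m\big[\operatorname{Re}(c_*H/z)+O(\beta H/|z|)\big],\qquad m:=H^{2\ell}\beta^{\ell+1}.$$

In case (ii), take instead $u_\theta=|z|$, $\Pi_\theta=|x-\theta|^{2d}$ and $\tau=m=H$. Then $u_\theta^2$ is a polynomial with bounded coefficients.

In either case, $\Gamma_\theta=(u_\theta-\Pi_\theta)/m$ satisfies

$$|\Gamma_\theta(x)|\lesssim(1+|x-\theta|/h)^{-2d},\qquad |\Gamma_\theta(\theta+hX_0)|\gtrsim1, \tag{11}$$

for some fixed $X_0\in\mathbb R^d$ and all small $h$.

**Step 5 (Few defects fit in one space).** Fix $\gamma>0$ and an integer $I>\kappa/\gamma$. Choose disjoint closed cubes $Q_1,\dots,Q_I\subset[0,1]^d$. In the middle half of each, place a regular grid of $J\asymp N^{1+\gamma}$ points. Put $h=c_1J^{-1/d}$.

For one grid, consider the matrix $\big(\Gamma_\theta(\theta'+hX_0)\big)_{\theta',\theta}$. By (11), its diagonal entries are bounded away from zero, and its off-diagonal absolute row sums are $O(c_1^{2d})$. For small constants $c_1$ and $c_2$, every principal submatrix therefore remains invertible under entrywise perturbations of size $c_2/J$.

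Say that a space $E$ *captures* a grid point $\theta\in Q_j$ if some element of $E$ is within $c_2m/J$ of $u_\theta$ uniformly on $Q_j$. The principal submatrix indexed by the captured points is then entrywise within $c_2/J$ of a matrix of rank at most $\dim E+O(1)$. The $O(1)$ accounts for the polynomials $\Pi_\theta$. So a space of dimension at most $N$ captures at most $N+O(1)$ points of each grid.

Since $N^\kappa((N+O(1))/J)^I<1$, there is a tuple $(\theta_1,\dots,\theta_I)$ that no space of $\mathcal E$ captures in all $I$ cubes.

**Step 6 (Final bound).** Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint supports and with $\chi_j=1$ on $Q_j$. Set

$$u=1+\sum_j\chi_j(u_{\theta_j}-1),\qquad \mu_k=ca_ku.$$

Outside $Q_j$, the function $u_{\theta_j}$ has uniformly bounded derivatives. By Step 4 and (8), a small constant $c$ therefore gives a target in $\mathcal F_r(w)$. Its tracks are separated by a constant multiple of $\tau$.

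Let $q$ have error $\delta$. Either $\delta\gtrsim\tau^{4K}$, or (7) holds at every input. In the second case, continuity and connectedness show that the matching of predicted tracks to true tracks is constant in $x$. Choosing $k$ with $a_k\ne0$, we find an element of $\mathcal E$ within $C\delta\tau^{-4K}$ of $u$. By Step 5, both cases give

$$\delta\gtrsim\tau^{4K}m/J.$$

In case (i), this is $\delta\gtrsim N^{-(1+\gamma)b/d}$, where

$$b=\frac r{2K+1}\cdot\frac{\ell+1}{\ell-1}+4d\ell(4K+1)+d.$$

Take $\ell=2K+\lceil\sqrt r\rceil$ and $\gamma=r^{-1/2}$. Then $(1+\gamma)b\le r/(2K+1)+C(K,d)\sqrt r$.

In case (ii), the bound is $\delta\gtrsim J^{-(8K+3)}$. Take $\gamma=1/(8K+3)$. ∎

### B.4 Proof of Theorem 3

The tracks predicted by (2) lie in $K$ spaces of dimension at most $N+1$. Theorem 4 therefore gives the lower bound. For the upper bound, define

$$M(\xi)=\Big(\sum_kw_k\xi_k^j\Big)_{j=1}^{2K-1},\qquad \xi\in\mathbb C^K.$$

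**Step 1 (An inverse inequality).** On bounded sets,

$$|\xi-\xi'|\lesssim|M(\xi)-M(\xi')|^{1/(2K-1)}. \tag{12}$$

To see this, let $|\xi_k-\xi'_k|=2K\tau>0$ be the largest coordinate difference. Among the $2K$ coordinates of $\xi$ and $\xi'$, join those at distance less than $\tau$. The connected component $\mathcal C$ of $\xi_k$ does not contain $\xi_k'$.

Let $f$ be the Hermite interpolant, of degree at most $2K-1$, of the function equal to one near $\mathcal C$ and zero near the other points. Cauchy's formula on the boundary of the $\tau/3$-neighborhood of $\mathcal C$ bounds the divided differences of order $j$ by $C\tau^{-j}$. So $\|f\|\lesssim\tau^{1-2K}$. But $\sum_l w_l(f(\xi_l)-f(\xi_l'))$ is a difference of two different subset sums, and is thus bounded away from zero. This proves (12).

In Steps 2–4, let $\xi:[-1,1]\to\mathbb C^K$ be bounded. Let $P$ be a vector of polynomials of bounded degree with $|M(\xi)-P|\lesssim\varepsilon$ on $[-1,1]$, where $\varepsilon<1/2$. We construct a holomorphic map $f$ on $|z|<3/2$ with

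$$|f|\lesssim1,\qquad \sup_{[-1,1]}|f-\xi|\lesssim\varepsilon^\alpha\log^2(1/\varepsilon). \tag{13}$$

**Step 2 (Algebraic branches).** The first $K$ coordinates of $M$ are homogeneous. By positivity of the weights and a Vandermonde argument, they vanish together only at zero. They therefore define a proper polynomial map $\pi:\mathbb C^K\to\mathbb C^K$ of degree $K!$.

Perturb the constant terms of $P$ by at most $\varepsilon$, so that $(P_1,\dots,P_K)(0)$ is not a critical value of $\pi$. Outside a finite set of points $z$, the equation $\pi(\xi^b)=(P_1,\dots,P_K)(z)$ then has $K!$ locally holomorphic solutions $\xi^b(z)$. They are bounded on $|z|\le3$. Put $e_b=M(\xi^b)-P$. We claim that

$$\min_b|e_b(z)|\lesssim\varepsilon_1:=\varepsilon^{(2K-1)\alpha},\qquad|z|\le3. \tag{14}$$

For a unit linear form $\Lambda$, the product $\prod_b\Lambda(e_b)$ is a polynomial in the coordinates of $P$, and it vanishes on the image of $M$. As a polynomial in $z$, it is thus $O(\varepsilon)$ on $[-1,1]$, and hence on $|z|\le3$. At a given $z$, choose $\Lambda$ with $|\Lambda(e_b)|\gtrsim|e_b|$ for all $b$. This gives $\min_b|e_b|\lesssim\varepsilon^{1/K!}$, which is (14) for $K\ge3$.

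**Step 3 (The case $K=2$).** With $u=\xi_1-\xi_2$, the second and third central moments are $w_1w_2u^2$ and $w_1w_2(w_2-w_1)u^3$. Applying the same formulas to $P$ gives polynomials $A,B$ with $|A-u^2|+|B-u^3|\lesssim\varepsilon$ on $[-1,1]$. The two values $|e_b|$ are comparable to $|B\pm A^{3/2}|$.

Put $\lambda=\varepsilon^{1/5}$. If $\|A\|\le C\lambda^2$, then $\|B\|\lesssim\lambda^3$ and (14) holds. Otherwise $\|B\|\lesssim\|A\|^{3/2}$, and $F=A^3-B^2$ satisfies $\|F\|\lesssim\varepsilon\|A\|^{3/2}$. The Wronskian $W=3A'B-2AB'$ obeys $A^2W=F'B-2FB'$, so $\|W\|\lesssim\varepsilon$.

Given $z$, choose a ray $z_t=z+te^{i\vartheta}$ whose angle with the direction to each root $a\ne z$ of $A$ is bounded below. Writing $A_*$ for the leading coefficient,

$$|A(z_t)|\asymp\psi(t):=|A_*|\prod_a(t+|z-a|).$$

The function $\psi$ is nondecreasing, with $\psi(t/2)\gtrsim\psi(t)$ and $\psi(1)\asymp\|A\|$.

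Choose $y=\sqrt A$ along the ray so that $|B/y^3-1|\le|F/A^3|$ at $z_1$. Integrating $(B/y^3)'=-W/(2y^5)$ from $z_1$ to $z_t$ gives

$$|(B-y^3)(z_t)|\lesssim\varepsilon/\psi(t),\qquad0<t\le1.$$

If $\psi(0)\ge\lambda^2$, let $t\to0$. Otherwise choose $t_0\le1$ with $\psi(t_0)=\lambda^2$. Then $|B(z_t)|\lesssim\lambda^3$ on $[t_0/2,t_0]$, and equivalence of norms gives $|B(z)|\lesssim\lambda^3$. Also $|A(z)|\lesssim\lambda^2$. In both cases (14) follows.

**Step 4 (Averaging the branches).** Define

$$\psi_b=\log(1+|e_b|^2/\varepsilon_1^2),\qquad\omega_b=\frac{e^{-\psi_b}}{\sum_ce^{-\psi_c}},\qquad G=\sum_b\omega_b\xi^b.$$

Let $b_*$ minimize $|e_b|$. By (14), $\omega_b\lesssim(1+|e_b|^2/\varepsilon_1^2)^{-1}$. Together with (12), this gives $\omega_b|\xi^b-\xi^{b_*}|\lesssim\varepsilon^\alpha$. Hence $|G-\xi^{b_*}|\lesssim\varepsilon^\alpha$, and

$$|\bar\partial G|=\Big|\sum_b\omega_b(\xi^b-G)\,\bar\partial\psi_b\Big|\lesssim\varepsilon^\alpha\sum_b|\nabla\psi_b|.$$

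Each $\psi_b$ is nonnegative and subharmonic. So $\Psi=\sum_b\psi_b^2$ is single-valued and satisfies $\Delta\Psi\ge2\sum_b|\nabla\psi_b|^2$. It is $O(\log^2(1/\varepsilon))$ on $|z|\le3$, and therefore extends subharmonically across the exceptional points. Testing $\Delta\Psi$ against a fixed cutoff gives

$$\|\bar\partial G\|_{L^2(|z|\le2)}\lesssim\varepsilon^\alpha\log(1/\varepsilon).$$

Let $f$ be the Cauchy integral of $G$ over $|z|=2$. For $t\in[-1,1]$, apply the Cauchy–Green formula between this circle and $|z-t|=\varepsilon$. The exceptional points contribute nothing, since $G$ is bounded. By Cauchy–Schwarz, $f(t)$ differs from the mean of $G$ on the small circle by $O(\varepsilon^\alpha\log^{3/2}(1/\varepsilon))$.

On that circle, $|M(\xi^{b_*})-M(\xi(t))|\lesssim\varepsilon_1$. So (12) gives $|G-\xi(t)|\lesssim\varepsilon^\alpha$ there. This proves (13).

**Step 5 (Interpolation).** Fix $x\in[0,1]^d$, a coordinate direction $e$ and a small $\rho>0$. Put $\xi_k(t)=\exp(i\mu_k(x+t\rho e))$. By Appendix A, $M(\xi)$ is within $O(\rho^r)$ of its Taylor polynomial, so (13) applies with $\varepsilon=\rho^r$.

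On a fixed smaller disc, $-i\log f_k$ is bounded and holomorphic. On the segment of length $O(h)$ about $x$, its Taylor polynomial of degree $D$ approximates $\mu_k$ within

$$C\rho^{\alpha r}\log^2(1/\rho)+C(h/\rho)^{D+1}.$$

Take $\rho=h^{1-\gamma}$, with $\gamma$ small and then $D$ large. The error is then $O(h^s)$ for any prescribed $s<\alpha r$.

Finally, use continuous piecewise tensor-product Lagrange interpolation of degree $D$, with mesh $h\asymp N^{-1/d}$. The one-dimensional interpolation operators are bounded in the supremum norm. The error is thus at most a constant times the sum of the $d$ directional errors, which is $O(h^s)$. Taking $v_k=0$ gives $R_N\lesssim N^{-s/d}$. ∎
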